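# On the Complexity of Contextual Blocking Bandits and Stationary Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study average-reward planning when i.i.d. requests are served by arms that run out and later return. Two standard models are contextual blocking bandits and stationary matching with perishable supply. Both admit constant-factor approximations, but the complexity of their optimal online value has remained open. We prove that, in both models, approximating this value within some absolute constant is PSPACE-hard. For blocking bandits we give a polynomial-space approximation scheme, so the problem is PSPACE-complete. We also show that no efficient learner has polynomially bounded sublinear $\alpha$-regret for $\alpha>13/14$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Finally, computing the value of stationary matching to a prescribed number of bits is EXPTIME-complete, which rules out polynomial time unconditionally.

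## 1 INTRODUCTION

In many sequential decision problems, an action cannot be repeated at will. A recommended item needs a rest before it is shown again, a server stays busy after accepting a job, and a driver who waits too long leaves the platform. The agent must weigh the current request against those that may arrive while the resource is gone.

Two models describe this trade-off in a time-homogeneous environment. In *contextual blocking bandits* (Basu et al., 2021), contexts are i.i.d. and a played arm is unavailable for a fixed delay. In *stationary matching*, also called the stationary prophet inequality problem (Kessel et al., 2022), supply and requests follow Poisson processes and unused supply perishes. Each is a Markov decision process with exponentially many states, so the literature settles for approximation ratios and $\alpha$-regret. We ask whether this compromise is necessary.

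**Related Work and Contribution.** We show that it is. In both models, the optimal gain is PSPACE-hard to approximate within an absolute constant (Theorem 2). For blocking bandits this is the exact complexity (Theorem 1), and ratios above $13/14$ are NP-hard even with polynomially bounded data (Theorem 3). For stationary matching, high-precision planning is EXPTIME-complete (Theorem 4).

Without contexts, Basu et al. (2019) prove conditional hardness of exact planning and a ratio of $1-1/e$ for the greedy policy. With contexts, Basu et al. (2021) obtain logarithmic $\alpha$-regret for $\alpha$ close to $1/2$. Theorem 3 shows that an efficient learner cannot have $\alpha$ close to $1$.

Stationary matching is the bipartite case of dynamic matching with abandonment in which one side leaves immediately. Against the optimal online policy, Aouad and Sarıtaç (2022) achieve $1-1/e$, and AmaniHamedani et al. (2024) improve on this constant. Arnosti et al. (2026) achieve $1/2$ against the omniscient benchmark. They note that they have no formal hardness statement for the optimal online policy, and appeal to results for similar dynamic programs. To our knowledge, ours are the first hardness results for this model.

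The closest lower bound is that of Papadimitriou et al. (2021), who prove PSPACE-hardness of approximation for finite-horizon matching with time-dependent arrivals. We share their starting point, stochastic satisfiability, and their use of rare, valuable requests to evaluate clauses. Their quantifiers are ordered by the arrival schedule, which a stationary model does not have. For finite-horizon matching with i.i.d. arrivals, Teng and Yang (2026) prove APX-hardness. We recover the full alternation of quantifiers by giving each arm its own time scale.

Papadimitriou and Tsitsiklis (1999) prove EXPTIME-completeness for queueing networks with routing. Our model has no routing: supply processes are independent and interact only by competing for requests. Our reduction moves between legal configurations one variable at a time, as in reconfiguration problems (Hearn and Demaine, 2005). It also lets the agent make a choice by waiting cheaply for the desired random outcome, a device used by Pla et al. (2026) for planning with look-ahead.

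## 2 PROBLEM FORMULATION

### 2.1 Models and evaluation criterion

An instance has $n$ arms, $m$ contexts with frequencies $\gamma_j>0$, and rewards $w_{ij}\ge0$. A pair with $w_{ij}>0$ is an *edge*. When context $j$ arrives, the agent either passes or plays one available arm $i$ along an edge and earns $w_{ij}$. Allowing zero-reward plays would change nothing, since a policy can pretend to make them.

**Definition 1 (Blocking model).** Time is discrete and $\sum_j\gamma_j\le1$. Each round independently brings context $j$ with probability $\gamma_j$, and no context with the remaining probability. All arms start available. After a play, arm $i$ is unavailable for the next $d_i$ rounds.

**Definition 2 (Perishable model).** Time is continuous. Context $j$ arrives at Poisson rate $\gamma_j$. Units of arm $i$ arrive at Poisson rate $\lambda_i$, and each unit perishes at rate $\mu_i>0$. All these events are independent. Stocks start empty and are unbounded. An arm is available when its stock is positive, and a play consumes one unit.

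Policies may be randomized and history-dependent. The optimal gain is
$$g^*=\sup_\pi\ \limsup_{T\to\infty}\frac1T\,\mathbb E^\pi[\text{reward up to time }T].$$

### 2.2 Decision problems

All numerical data are rationals written in binary.

**Definition 3 ($\alpha$-GAP).** Given an instance and a threshold $v$, distinguish $g^*\ge v$ from $g^*<\alpha v$.

**Definition 4 (PRECISE).** Given an instance and an integer $k$ in unary, output $g^*$ to within $2^{-k}$.

## 3 APPROXIMATE PLANNING IN POLYNOMIAL SPACE

Delays can be exponentially long, and fast arms can be played exponentially often while a slow arm is blocked. A depth-first evaluation of the Bellman equation therefore needs exponential space. This can be avoided at an arbitrarily small loss.

**Theorem 1.** *In the blocking model, $\alpha$-GAP is in PSPACE for every fixed $\alpha<1$.*

*Proof sketch.* After deleting a small share of the reward, the arms form layers with well-separated delays. We cut time into nested blocks, with one block length per layer. At little cost, each block can be required to contain at most one context play by a slower arm. Everything outside a block is then summarized by $n+1$ continuation values, and the recursion has polynomial depth. Appendix A gives the proof.

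## 4 HARDNESS OF APPROXIMATE PLANNING

**Theorem 2.** *There is an absolute constant $\alpha_0<1$ such that $\alpha_0$-GAP is PSPACE-hard in both models. In the blocking model, $\alpha$-GAP is therefore PSPACE-complete for every $\alpha\in[\alpha_0,1)$.*

*Proof sketch.* Rare requests make the reward rate a coverage function of the available arms, plus a linear term. We let each arm evolve much faster than the previous one. At a random time, an arm has been able to react to all earlier arms, but not to the current state of later ones. The availability vector is then essentially a play of a game against nature. Appendix B gives the proof.

Theorem 2 uses exponentially separated rates. The next result needs only polynomially bounded data, so it also applies to learning over polynomial horizons. It is proved in Appendix C.

**Theorem 3.** *Fix $\alpha>13/14$. In the blocking model, $\alpha$-GAP is NP-hard even if all delays are equal and all numerators and denominators are polynomially bounded.*

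*Moreover, fix $c>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no algorithm running in time polynomial in the input size and $T$ earns expected reward at least*
$$\alpha Tg^*-\operatorname{poly}(n,m,\max_i d_i)\,T^{1-c}$$
*in $T$ rounds on every instance with rewards in $[0,1]$. This holds even if the instance is known.*

## 5 HARDNESS OF HIGH-PRECISION PLANNING

**Theorem 4.** *In the perishable model, PRECISE is EXPTIME-hard and is solvable in exponential time. In particular, it has no polynomial-time algorithm.*

*Proof sketch.* The stock stores the configuration of a polynomial-space verifier, and illegal stocks are expensive. Each step of the verifier waits for a particular unit to arrive. At a prover's move, waiting is almost free, so the agent selects the outcome. At a coin toss, waiting is costly enough that the agent accepts the first of two arrivals. A slow arm restarts the computation from time to time, and the gain reveals the acceptance probability. Appendix D gives the proof.

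## 6 CONCLUSION AND FUTURE WORK

Time-homogeneous arrivals do not make near-optimal planning tractable. Several questions remain. We did not compute $\alpha_0$, and $13/14$ is far from the known algorithmic ratios. We prove the polynomial-space bound only for the blocking model, and EXPTIME-hardness only for the perishable model. We also do not know whether constant-factor approximation remains PSPACE-hard with polynomially bounded data.

---

## A Proof of Theorem 1

Fix a small $\varepsilon$ with $1/\varepsilon$ an integer, and let $D_i=d_i+1$. Using only the edge $(i,j)$ earns $w_{ij}/(d_i+1/\gamma_j)$ per round. Hence
$$\min(\gamma_j,1/D_i)\,w_{ij}\le2g^*.\tag{1}$$

### Step 1: Separating scales

We use a shifting argument in the style of Hochbaum and Maass (1985). The MDP is finite, so it has an optimal stationary policy. Deleting a set of edges loses at most the reward this policy draws from them, because it can pretend to use them. Among any $1/\varepsilon$ disjoint sets of edges, one can therefore be deleted at a loss of at most $\varepsilon g^*$. We do this twice.

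First, let $Q_0=5nm/\varepsilon$ and $Q_{l+1}=Q_l^7$. For some $0\le l<1/\varepsilon$, delete the edges with $Q_l<\gamma_jD_i<Q_{l+1}$. Put
$$Q=Q_l,\qquad R=Q^7,\qquad\delta=Q^{-5}.$$
Every remaining edge is *rare* ($\gamma_jD_i\le Q$) or *frequent* ($\gamma_jD_i\ge R$).

Second, for some $a\in\{2,4,\dots,2/\varepsilon\}$, put $\tau_0=1$ and $\tau_k=R^{a+2(k-1)/\varepsilon}$ for $k\ge1$. Delete the arms with $\tau_k/R<D_i<R\tau_k$ for some $k\ge1$.

*Layer* $k$ consists of the remaining arms with $\tau_{k-1}\le D_i<\tau_k$. They satisfy $D_i\le\tau_k/R$, and also $D_i\ge R\tau_{k-1}$ if $k\ge2$. The number $h$ of layers and the ratios $\tau_k/\tau_{k-1}$ are polynomial in the input size.

The algorithm tries all pairs $(l,a)$ and keeps the best value. From now on, $g^*$ refers to the pruned instance.

### Step 2: A coarse problem

Cut time into nested *$k$-blocks* of length $\tau_k$, and change the rules as follows.

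1. An arm of layer $k\ge2$ loses its frequent edges. If it had any, it may instead make a *free play* at the start of a $(k-1)$-block, when available. This needs no context and earns the largest reward among those edges.
2. If an arm of layer $k\ge2$ is played in the $(k-1)$-block starting at $s$, it is released at the first start of a $(k-1)$-block at or after $s+(1+\delta)D_i$. Since $\tau_{k-1}\le\delta D_i$, this is at most $s+(1+2\delta)D_i$.
3. For each $k\ge0$, a $k$-block contains at most one context play by arms of layers above $k$.
4. Arms of layer $k$ must be available at the start of every $k$-block.

Let $V$ be the optimal expected reward of one $h$-block, divided by $\tau_h$.

**Lemma 1.** $(1-4\varepsilon)g^*\le V\le g^*/(1-\varepsilon)$.

*Proof.* For the upper bound, simulate an optimal coarse policy. Independently of this simulation, reserve each round for at most one arm, choosing each arm with probability $\varepsilon/n$. Copy the context plays that fall in unreserved rounds.

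To realize a free play of arm $i$, wait up to $\lfloor\delta D_i\rfloor$ rounds for a round reserved for $i$ that brings the required context. This fails with probability at most $\exp(-\varepsilon\delta R/(2n))\le\varepsilon$. By rule 2, all these plays are feasible. Each coarse reward is thus collected with conditional probability at least $1-\varepsilon$.

For the lower bound, simulate an optimal original policy and convert its plays.

- Drop the plays of a layer-$k$ arm in the last $2D_i$ rounds of each $k$-block. By (1), this loses at most $4nm\,g^*/R$ per round.
- Copy the other plays of layer 1.
- In a layer $k\ge2$, drop every $(1/\varepsilon)$-th remaining frequent play of each arm, losing at most $\varepsilon g^*$. Turn the others into free plays at the first later block start at which the arm is available.
- In a layer $k\ge2$, copy a rare play if the arm is available and rule 3 permits it. Otherwise drop it.

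Fix an arm of layer $k\ge2$, with simulated plays at times $t_1<t_2<\cdots$. After play $r$ is handled, let $e_r\ge0$ be the amount by which the coarse release time exceeds $t_r+D_i$.

A copied rare play gives $e_r\le2\delta D_i$. A free play gives $e_r\le e_{r-1}+3\delta D_i$. A dropped play gives $e_r=0$ if $e_{r-1}\le D_i$. By induction,
$$e_r\le3\delta D_i/\varepsilon<D_i.$$
In particular, each postponed play starts before the next simulated one, and rule 4 holds.

It remains to bound the loss on rare edges. The arm is available in the simulation but not in the coarse problem during at most a $3\delta/\varepsilon$ fraction of rounds.

Rule 3 forbids a play only if, for some arm $i'$ of a layer $k'\ge2$, a rare context of $i'$ arrived earlier in the current $(k'-1)$-block. This has probability at most $nmQ/R$.

Both obstructions are determined before the current context is drawn. By (1), a rare edge has $\gamma_jw_{ij}\le2Qg^*$. The total relative loss is therefore at most
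$$\varepsilon+\frac{4nm}R+2nmQ\Big(\frac{3\delta}\varepsilon+\frac{nmQ}R\Big)\le4\varepsilon.$$
Every $h$-block starts with all arms available, so the converted policy has gain at most $V$. ∎

### Step 3: Computing $V$

Let $U$ be a set of arms from layers above $k$ that may be played in a given $k$-block. Let $v_i$ be a terminal payoff received if $i\in U$ is played, and $v_0$ the payoff if none is. Let $\mathrm{Solve}(k,U,v)$ be the optimal expected sum of the block's reward and its terminal payoff.

For $k=0$, the block is one round and this is an explicit expectation of a maximum.

For $k\ge1$, use dynamic programming over the $\tau_k/\tau_{k-1}$ sub-blocks. A state records the sub-block index, the release times in layer $k$, and which arm of $U$, if any, has been played. Its value is the maximum, over admissible sets of free plays, of their reward plus $\mathrm{Solve}(k-1,U',v')$.

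Here $U'$ contains the playable arms of layer $k$, together with $U$ if no arm of $U$ has been played. The vector $v'$ lists the values of the successor states. By rules 2–4, there are at most $n+1$ of them.

Evaluate this recursion depth-first, computing $v'$ before calling $\mathrm{Solve}(k-1,U',v')$. The depth is $O(\sum_k\tau_k/\tau_{k-1})$, and each frame holds polynomially many numbers.

The values are $1$-Lipschitz in the terminal payoffs. Rounding to $B$ bits in each round therefore changes $V=\mathrm{Solve}(h,\emptyset,0)/\tau_h$ by $O(2^{-B})$. By (1), a polynomial $B$ suffices. This gives a $(1-O(\varepsilon))$-approximation in polynomial space. ∎

## B Proof of Theorem 2

A *stochastic formula* $\varphi$ is a CNF formula with ordered variables. Each variable is either set by a fair coin or chosen by a player who sees the earlier values. Its value $\operatorname{val}(\varphi)$ is the largest expected number of satisfied clauses.

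**Lemma 2 (Condon et al., 1997).** *There are constants $q$ and $\eta>0$ such that, for stochastic formulas with $M$ clauses of width at most $q$, it is PSPACE-hard to distinguish $\operatorname{val}(\varphi)=M$ from $\operatorname{val}(\varphi)\le(1-\eta)M$.*

This is their characterization $\mathrm{PSPACE}=\mathrm{RPCD}(\log n,1)$, with one clause for each rejecting view of the verifier.

### Step 1: A game on availability bits

Let $o_z\ge1$ be the number of clauses containing the variable $z$. For each $z$ in order, create a *coin arm* $r_z$ if $z$ is random, and then two *choice arms* $z^0,z^1$. Number the arms $1,\dots,n$ in order of creation.

We define weighted sets $A$ of arms.

- Each clause gives a set of weight $\omega_A=1$. It contains $z^1$ for a literal $z$, and $z^0$ for a literal $\neg z$.
- Each variable gives the *pair* $\{z^0,z^1\}$. A random variable also gives the pair $\{r_z,z^0\}$. These have weight $2o_z$.

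For a choice arm of $z$, let $c_i$ be $o_z$ times the number of pairs containing it. For the coin arm, let $c_i=2o_z$ in the blocking model and $c_i=0$ in the perishable model. For $X\in\{0,1\}^n$, set
$$F(X)=\sum_A\omega_A\max_{i\in A}X_i+\sum_ic_i(1-X_i).\tag{2}$$

Since $2\max(x,y)+(1-x)+(1-y)=2+\mathbb 1\{x\ne y\}$,
$$F(X)=\#\{\text{clause sets hit}\}+\sum_{\text{pairs}}o_z\big(2+\mathbb 1\{\text{bits differ}\}\big)\pm\sum_{z\text{ random}}o_z(1-X_{r_z}).\tag{3}$$
The sign is $+$ in the blocking model and $-$ in the perishable model. With the same sign, put
$$v=M+3\sum_{\text{pairs}}o_z\pm\tfrac12\sum_{z\text{ random}}o_z.$$

Call a coin bit *good* if it equals $0$ in the blocking model, or $1$ in the perishable model. By (2), making a coin bit good never decreases $F$.

Flipping bit $i$ changes $F$ by at most $L_i=c_i+\sum_{A\ni i}\omega_A$. We have $L:=\sum_iL_i=O(M)$.

**Lemma 3.** *Suppose $\operatorname{val}(\varphi)\le(1-\eta)M$. Let $X$ be a random vector such that, for every coin arm $i$ and every $\mathcal E\subseteq\{0,1\}^{i-1}$,*
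$$\mathbb E\big[(\mathbb 1\{X_i\text{ good}\}-\tfrac12)\,\mathbb 1\{X_{<i}\in\mathcal E\}\big]\le\zeta.\tag{4}$$
*Then $\mathbb EF(X)\le v-\eta M+\zeta L$.*

*Proof.* Generate $X$ one bit at a time, together with a vector $Y$. On choice arms, set $Y_i=X_i$.

On a coin arm, draw a fresh fair bit $Y_i$. With $a=\mathbb P(X_i\text{ good}\mid X_{<i})$, couple $X_i$ to $Y_i$ so that "$X_i$ good and $Y_i$ not good" has conditional probability $(a-\frac12)^+$. By (4), its total probability is at most $\zeta$. Monotonicity gives $\mathbb EF(X)\le\mathbb EF(Y)+\zeta L$.

Now assign $z=Y_{r_z}$ to each random variable and $z=Y_{z^1}$ to each chosen one. This is a valid randomized strategy for $\varphi$.

If the bits differ in every pair of $z$, then $(Y_{z^0},Y_{z^1})=(1-z,z)$. Otherwise the second term of (3) loses at least $o_z$, while the arms of $z$ hit at most $o_z$ additional clause sets. Thus $\mathbb EF(Y)\le v-M+\operatorname{val}(\varphi)$. ∎

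### Step 2: Instance construction

Fix a constant $\theta\le1/4$ with $1/\theta$ an integer. Let
$$K=2n/\theta^2,\qquad T_i=K^{2(n+1-i)}.$$

Each set $A$ has a *probe* context of frequency $\beta$, which pays $\omega_A/\beta$ on any arm of $A$. Choose $\beta$ so that the total probe frequency is $\bar\beta=\theta/T_1$.

Each arm with $c_i>0$ has a *private* context, which pays $c_iT_i$ on that arm only. The other parameters are as follows.

| Model | Coin arm | Choice arm |
|---|---|---|
| Blocking, $d_i=T_i$ | private frequency $1/T_i$ | private frequency $1/(\theta T_i)$ |
| Perishable, $\mu_i=1/T_i$ | $\lambda_i=\rho/T_i$ | $\lambda_i=1/(\theta T_i)$, private frequency $1/(\theta^2T_i)$ |

Here $\rho$ is a rational with $\frac12-\theta\le1-e^{-\rho}\le\frac12$. All numbers have polynomial length, and the blocking frequencies sum to at most $1$.

Let $b=0$ in the blocking model and $b=(1/\theta-1)\sum_ic_i$ in the perishable model.

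### Step 3: Soundness

Assume $\operatorname{val}(\varphi)\le(1-\eta)M$. Fix any policy and a horizon $T$ divisible by $KT_1$. Let $X$ be the availability vector at a uniformly random time. Terms that vanish as $T\to\infty$ are omitted.

Contexts are independent of the past, so probe $A$ earns at rate at most $\omega_A\mathbb E\max_{i\in A}X_i$.

In the blocking model, each private play blocks its arm for $T_i$ rounds. Private plays of arm $i$ therefore earn at rate at most $c_i\mathbb E(1-X_i)$.

In the perishable model, units are played at rate at most $\lambda_i-\mu_i\mathbb EX_i$. Private plays of a choice arm therefore earn at rate at most $c_i(1/\theta-\mathbb EX_i)$.

In both models,
$$\text{average reward}\le b+\mathbb EF(X).\tag{5}$$

We now verify (4) for a coin arm $i$. Cut time into windows of length $KT_i$. Under any policy, the availability of an arm $l$ changes at average rate at most $2/(\theta T_l)$. Hence $X_{<i}$ differs from its value at the start of the current window with probability at most $2n/(\theta K)=\theta$.

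At an error of $\theta$, we may thus replace $\{X_{<i}\in\mathcal E\}$ by an event determined at the start of the window.

*Blocking model.* Condition on the history at the start of the window, and let $f$ be the expected fraction of its rounds in which arm $i$ is blocked. The expected number of private plays is at most $(1-f)K$, and that of probe plays is at most $\theta K$. So $fK\le1+(1-f)K+\theta K$, which gives $f\le\frac12+\theta$.

*Perishable model.* Draw each unit's lifetime when it arrives. Whatever the earlier history, some unit that arrived during the window is still alive with probability at most $1-e^{-\rho}\le\frac12$. The expected stock at the start of the window is at most $\rho<1$. One of those units survives to a uniform time in the window with probability at most $1/K$.

So (4) holds with $\zeta=2\theta$, and Lemma 3 yields
$$g^*\le b+v-\eta M+2\theta L.\tag{6}$$

### Step 4: Completeness

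Assume $\operatorname{val}(\varphi)=M$, so some strategy satisfies every clause for all coin outcomes. At each time, feed it the current availabilities of the coin arms. This defines a *target* vector $\hat X$, equal to $X$ on coin arms and with $(\hat X_{z^0},\hat X_{z^1})=(1-z,z)$.

The target of choice arm $i$ depends only on earlier coin arms. It therefore changes at rate at most $2n/(K^2T_i)+\bar\beta\le2\theta/T_i$. In the perishable model this bounds the instantaneous rate.

The policy serves every probe that it can. On private contexts it acts as follows. All probabilities below are long-run averages.

*Blocking model.* Always play a coin arm when possible. Play a choice arm only if its target is $0$.

A coin arm is played at rate at least $\mathbb P(X_i=1)/T_i$, so it is blocked at least half of the time.

A choice arm is played at rate at most $1/T_i$. While it is available with target $0$, it is played with probability at least $1/(\theta T_i)$ per round. This situation therefore has probability at most $\theta$.

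The arm is blocked with target $1$ only within $T_i$ rounds of a probe or a target change, which has probability at most $3\theta$. Its private reward rate is at least $c_i(\mathbb E(1-X_i)-\theta)$.

*Perishable model.* Play a choice arm only if its stock $N_i$ exceeds its target.

Probes remove units of a coin arm at rate at most $\bar\beta$, and each such unit had mean remaining life $T_i$. So the coin arm is available with probability at least $\frac12-2\theta$.

For a choice arm, the situation "target $1$, stock $0$" begins at rate at most $(1+3\theta)/T_i$. It ends at conditional rate at least $\lambda_i$, so its probability is at most $2\theta$.

The surplus $(N_i-\hat X_i)^+$ increases at rate at most $2\lambda_i$. When positive, it decreases at rate at least $\lambda_i/\theta$. Comparison with an M/M/1 queue of load $2\theta$ bounds its mean by $4\theta$. The private reward rate is then at least
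$$c_iT_i(\lambda_i-\mu_i\mathbb EN_i-\bar\beta)\ge c_i(1/\theta-\mathbb E\hat X_i-5\theta).$$

In both models, the policy earns at least $b+\mathbb EF(\hat X)-O(\theta L)$. The vector $\hat X$ hits every clause set and has differing bits in every pair. Each coin is good with probability at least $\frac12-2\theta$. By (3),
$$g^*\ge b+v-O(\theta L).\tag{7}$$

### Step 5: Choosing $\theta$

Since $L=O(M)$, a small absolute constant $\theta$ separates (6) and (7) by at least $\eta M/2$. For this $\theta$ we have $b+v=O(M)$, so the relative gap is an absolute constant. ∎

## C Proof of Theorem 3

Consider $M$ equations modulo $2$, each on three variables, and let $s$ be the largest number that can be satisfied together. For every $\varepsilon>0$, it is NP-hard to distinguish $s\ge(1-\varepsilon)M$ from $s\le(\frac12+\varepsilon)M$ (Håstad, 2001).

Create choice arms $z^0,z^1$ for each variable, and let $o_z$ count the equations containing $z$. Write each equation as four clauses, giving four sets of weight $1$. Give the pair $\{z^0,z^1\}$ weight $o_z/2$, and set $c_{z^0}=c_{z^1}=o_z/2$. Define $F$ by (2). We claim that
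$$\max F=6M+s.$$

An assignment satisfying $s'$ equations gives $F=6M+s'$. Conversely, take any $X$. If both bits of a variable are $0$, raising one does not decrease $F$. After doing so, each equation has at least three of its four sets hit.

For each variable with both bits equal to $1$, keep one of them independently and uniformly. This gains $o_z/2$. Each affected equation loses one set with probability $1/2$, so $F$ does not decrease in expectation. This proves the claim.

Build the blocking instance of Appendix B, but with $T_i=K^2$ for all arms. All data are now polynomially bounded. The proof of (5) bounds the expected reward of $T$ rounds by $T\max F+K^2\sum_ic_i$.

The policy of Step 4, with a constant target, gives $g^*\ge\max F-O(\theta M)$. For small constants $\varepsilon$ and $\theta$, the ratio between the two cases is arbitrarily close to $6.5/7=13/14$.

For the second statement, rescale the rewards to $[0,1]$, which costs a polynomial factor. At some polynomial horizon, the learner's expected average rewards in the two cases are separated by an inverse-polynomial gap. Polynomially many independent simulations then distinguish the cases. ∎

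## D Proof of Theorem 4

For the upper bound, cap every stock at $K$. A policy can pretend that rejected units are present. By Markov's inequality, the cap loses at most $\max_{i,j}w_{ij}\sum_i\lambda_i^2/(\mu_iK)$. An exponentially large $K$ thus suffices, and linear programming solves the resulting finite MDP in exponential time.

For hardness we use the following game. A circuit $f$ and a power of two $T$, written in binary, are given. Starting from $y=0$, in each of $T$ steps a player picks a bit $a$, a fair bit $r$ is revealed, and $y$ becomes $f(y,a,r)$. The player loses if the first bit of $y$ ends at $1$.

**Lemma 4.** *It is EXPTIME-hard to distinguish games whose optimal losing probability is at most $1/4$ from those where it is at least $3/4$.*

*Proof.* Every language in P has a public-coin interactive proof whose verifier uses logarithmic space and polynomial time (Goldwasser et al., 2015). By padding and repetition, every language in EXPTIME has one with polynomial space, exponential time and error $1/4$. Let $f$ be that verifier's transition function. ∎

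### Step 1: A graph of configurations

Write the game as a cyclic list of polynomially many instructions. They act on registers that are either empty or hold a bit.

- A *gate* fills an empty register with a function of at most two full ones.
- A *choice* or a *coin* fills an empty register with the player's bit or a fair bit.
- An *erase* empties a full register.
- A single *test* stops the program if the register `flag` is true.

One pass updates $y$ and increments a counter modulo $T$. It then sets `flag` to "counter $=0$", copies the first bit of $y$ to a register `lose`, runs the test, and clears its scratch registers.

The set of full registers before each instruction is fixed. The counter and `flag` use their own registers and never depend on $y$, $a$ or $r$.

Represent a register by a position on the path $-2,-1,0,1,2$. Position $0$ means empty, and $-2$ and $2$ mean false and true. The program pointer lives on a cycle whose positions alternate between "at an instruction" and "between two instructions".

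A configuration is *legal* if the following hold.

- Every register is empty or full as the pointer prescribes, except the one being written or erased.
- At a gate, the written register lies on the half-path from $0$ to the correct value. At a choice, coin or erase, its position is unrestricted.
- At the test with `flag` true, `lose` is also exempt and may be anywhere. Immediately after the test, `flag` is false.

*Forward moves* execute the program one position at a time. At the test with `flag` true, they move `lose` toward $-2$. Once it is there, the configuration is a *goal*.

Encode each position $k$ by two *variables* $(\lfloor k/2\rfloor,\lceil k/2\rceil)$, taken cyclically for the pointer. Two codes differ in exactly one variable if and only if the positions are adjacent. Consequently, two legal configurations differing in one variable are joined by a forward move in one direction.

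Let $V$ be the number of variables and $X^0$ the initial configuration. Let $\bar h$, of exponential size, bound the number of forward moves from any legal configuration to a goal.

Define a cost rate $u$ and a potential $h$ on legal configurations as follows.

| Configuration | $u$ | $h$ |
|---|---|---|
| goal | $0$ | $0$ |
| test with `flag` true, not a goal | $1/4$ | $1/4+h(\text{successor})$ |
| coin, register at $0$ | $2$ | $1+$ the mean of $h$ over both successors |
| choice, register at $0$ | $0$ | $1+$ the smaller $h$ with the register at $-2$ or $2$ |
| choice, register at $\pm1$ | $1$ | as in the previous row |
| all others | $1$ | $1+h(\text{successor})$ |

By backward induction, $h=\ell+p$. Here $\ell$ counts the moves before the final test, omitting the first move of each choice, and does not depend on the outcomes of coins or choices. The term $p$ lies in $[0,1]$. At $X^0$, the count $\ell$ is computable in polynomial time and $p$ is the optimal losing probability.

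The two outcomes of a coin or choice therefore differ in $h$ by at most $1$. Checking each row gives the following property.

**(H)** *No forward move increases $h$, and the decreases of $h$ along the forward moves from $X$ sum to at most $u(X)$.*

### Step 2: Instance construction

Create one *machine arm* for each variable and each of its values. Let $n$ be their number. Each has arrival rate $1$ and perishing rate $\mu$. Add a *switch arm* $0$ with $\lambda_0=\mu_0=\nu$.

A machine stock is *proper* if it has exactly one unit per variable, and we identify it with that assignment. Put
$$\Lambda=(n+1)\bar h+2,\qquad\kappa=\frac1{100(\bar h+V^2)}.$$

A *penalty* is a function $\omega_A\mathbb 1\{\text{no arm of }A\text{ is in stock}\}$ with $\omega_A\ge0$. On proper stocks, a variable has a given value exactly when its other values are out of stock. So any conjunction of value assignments can be expressed by a penalty.

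Legality and $u$ are described by polynomially many conjunctions. Hence there is a sum $G$ of polynomially many penalties that, on proper stocks, equals $0$ at goals, equals $u+\kappa$ at other legal configurations, and is at least $\Lambda$ elsewhere.

Let $J$ be a sum of penalties that, on proper stocks, counts the variables agreeing with $X^0$. Let $s_x$ be the total stock of variable $x$. Define
$$C=\Lambda\sum_x|s_x-1|+\kappa\sum_x\mathbb 1\{\text{arm }(x,X^0_x)\text{ is out of stock}\}+\mathbb 1\{N_0=0\}(G+\kappa J).$$

Since $|s-1|=s-1+2\cdot\mathbb 1\{s=0\}$, we can write $C$ as $\Lambda\sum_xs_x-\Lambda V$ plus polynomially many penalties.

For each penalty, add a probe of rate $\beta$ that pays $\omega_A/\beta$ on any arm of $A$. Let $\bar\beta$ be the total probe rate. Give each machine arm a private context of rate $\Gamma$ that pays $\Lambda/\mu$.

Machine arm $i$ is played at long-run rate $1-\mu\mathbb EN_i$. With $B=n\Lambda/\mu+\sum_A\omega_A-\Lambda V$, every policy therefore satisfies
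$$\text{average reward}\le B-\text{average of }C.\tag{8}$$
If the policy serves every probe that it can, equality holds up to $\Lambda\bar\beta/\mu$.

Let $\bar C\ge1$ bound $C$ on stocks with at most one unit per variable, and set $\nu=\kappa/(\bar h\bar C)$. The parameters $\mu,\beta,\Gamma$ are chosen in Step 5.

Without probes, $N_0$ would have long-run law Poisson$(1)$. Under any policy, the long-run probabilities of $N_0=0$ and of $N_0=1$ are thus within $\bar\beta/\nu$ of $1/e$.

It is enough to study
$$C'=C-\kappa V\,\mathbb 1\{N_0=0\}.$$
When $N_0=0$, this equals $G$ on proper stocks and is at least $\Lambda-1$ on all other stocks. Write $h_0=h(X^0)$.

### Step 3: Soundness

Let $H(N)$ be the least value of $h$ over legal configurations contained in the machine stock, or $\bar h$ if there is none. Set $\Phi=\mathbb 1\{N_0=0\}H(N)$.

Removing units never decreases $\Phi$. Let $\Delta$ be the drift of $\Phi$ due only to arrivals and to the perishing of switch units. It is a lower bound on the drift under any policy. We claim that
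$$C'+\Delta\ge\nu h_0\,\mathbb 1\{N_0=1\}.\tag{9}$$

- *$N_0=0$ and the machine stock is not a legal configuration.* Then $C'\ge\Lambda-1$ and $\Delta\ge-(n+\nu)\bar h$.
- *$N_0=0$ and the machine stock is a legal $X$.* One arrival gives access only to configurations differing from $X$ in one variable. By (H), $\Delta\ge-u(X)-\nu h(X)$. At a goal, $C'=\Delta=0$. Otherwise $C'=u(X)+\kappa$, and $\kappa\ge\nu\bar h$.
- *$N_0\ge1$.* Then $\Delta=\nu H(N)\mathbb 1\{N_0=1\}$. Either the machine stock is $X^0$ and $H=h_0$, or $C'\ge\kappa\ge\nu h_0$.

Since $\Phi$ is bounded, its long-run average drift is zero. By (9), under every policy,
$$\text{average of }C'\ge\nu h_0/e-\bar\beta\bar h.\tag{10}$$

### Step 4: Completeness

The policy serves every probe that it can. It keeps at most one designated unit per variable and plays all other machine units on their private contexts. It executes the following job.

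1. **Reset.** For each variable not at its initial value, wait for a unit of that value and designate it.
2. **Wait** until $N_0=0$.
3. **Run.** Make forward moves as the required units arrive, and stop at a goal. At a coin, take the first of the two relevant arrivals. At a choice, wait for the optimal one.

The job restarts whenever $N_0$ leaves $0$, which happens at rate at most $\nu/e+\bar\beta$. It also restarts after an *accident*, meaning that a machine unit perishes or a probe is served.

First ignore undesignated units and accidents. We have $C'=0$ during the wait and at the goal. Coins are fair because the two arrival rates are equal. By the table defining $h$, a run has expected cost at most $h_0+\kappa\bar h$.

From any point, a reset has expected remaining duration at most $V$. Its cost rate is at most $\kappa V$ while $N_0\ge1$. The switch empties during a reset with probability at most $\nu V$, after which the reset costs at most $V\bar C$ in expectation.

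Each restart therefore has expected cost at most
$$h_0+\kappa\bar h+\kappa V^2+\nu V^2\bar C\le h_0+1/50.$$

An undesignated unit adds at most $\Lambda$ to $C'$. Such units appear at total rate at most $n$, and each arm clears them at rate $\Gamma$. For $\Gamma\ge2n$, their expected number is $O(n^2/\Gamma)$.

Accidents occur at rate $O(n\mu+\bar\beta)$. The reset and run that follow one have expected cost at most $V\bar C+2\bar h$. Hence
$$\text{average of }C'\le\frac\nu e\Big(h_0+\frac1{50}\Big)+O\Big(\frac{\Lambda n^2}\Gamma+(n\mu+\bar\beta)(V\bar C+\bar h)\Big).\tag{11}$$

### Step 5: Choosing the rates

Choose $\mu$, and then $\beta$ and $1/\Gamma$, small enough that the error terms above total at most $\nu/100$. These include $\Lambda\bar\beta/\mu$ and $\bar\beta/\nu$. Polynomially many bits suffice.

Combining (8), (10) and (11),
$$\Big|\,g^*-\Big(B-\frac{\kappa V+\nu h_0}{e}\Big)\Big|\le\frac\nu{50}.$$

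The two cases of Lemma 4 change $\nu h_0/e$ by at least $\nu/(2e)>\nu/6$. The constants $B$, $\kappa V$ and $\ell(X^0)$ are known. An estimate of $g^*$ to within $\nu/50$ therefore decides between the two cases. Since $\log(1/\nu)$ is polynomial, PRECISE is EXPTIME-hard. ∎
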